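# On Maximal Cliques and Local Solutions of Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph with positive node weights, Bomze introduced a class of quadratic forms whose local (global) minimizers over the standard simplex are exactly the weighted barycenters of the maximal (maximum weight) cliques, all of these minimizers being strict. We give a short, self-contained proof of this theorem for the whole class. One completion of squares takes the place of the first-order analysis, the sufficient optimality condition and the separate minimization over clique faces. A short proof of Bomze's equivalence between problems on the simplex and on the positive orthant, for strictly copositive forms, is added.

**Key words:** Local solutions, Maximum weight clique, Motzkin–Straus theorem, Quadratic programming

## 1. Introduction

For a symmetric $n\times n$ matrix $C$, consider the standard quadratic optimization problem (QP)

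$$f(\mathbf x)=\mathbf x'C\mathbf x\to\min!\qquad\text{subject to }\mathbf x\in\Delta, \tag{1.1}$$

where $\Delta=\{\mathbf x\in\mathbb R^n:\mathbf x\ge\mathbf o,\ \mathbf e'\mathbf x=1\}$. A prime denotes transposition, $\mathbf o$ is the zero vector, and $\mathbf e$ is the sum of the standard basis vectors $\mathbf e_i$, $i\in\mathcal V=\{1,\dots,n\}$. The support of $\mathbf x\in\Delta$ is $\{i:x_i>0\}$, and the face $\Delta_S$ consists of the points whose support lies in $S\subseteq\mathcal V$. A local solution $\mathbf x$ is *strict* if $f(\mathbf y)>f(\mathbf x)$ for all other $\mathbf y\in\Delta$ near $\mathbf x$.

The main theorem of Bomze [2, Theorem 7] gives a class of matrices $C$ for which the local and global solutions of (1.1) correspond exactly to the maximal and the maximum weight cliques of a positively weighted graph. Our purpose is to prove it from a single elementary inequality, without derivatives or optimality theory.

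Section 2 describes the class and reviews the earlier proofs. Section 3 contains the new one. Section 4, which is independent of both, treats the other new result of [2], on QPs over the positive orthant.

## 2. From weighted cliques to standard QPs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph without loops, with node weights $w_i>0$. A *clique* is a set $S$ of pairwise adjacent nodes, and its weight is $W(S)=\sum_{i\in S}w_i$. It is *maximal* if no other clique contains it, and a *maximum weight clique* if no clique is heavier. The *weighted barycenter* $\mathbf x^S\in\Delta_S$ of a nonempty clique $S$ has coordinates $w_i/W(S)$ for $i\in S$, and zero elsewhere.

Motzkin and Straus [8] expressed the size of a largest clique through the optimal value of a standard QP, and Gibbons et al. [5] did the same for the largest weight. In those programs, local solutions and maximal cliques need not match. Bomze removed this defect by regularization, first without weights [1] and then in general [2]; see [4] for the algorithmic use of the result. His *Comtet class* $\mathcal C(\mathbf w,\mathcal G)$ consists of the symmetric matrices with

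$$c_{ii}=\frac1{2w_i},\qquad c_{ij}=0\ \text{ if }(i,j)\in\mathcal E,\qquad c_{ij}\ge c_{ii}+c_{jj}\ \text{ if }i\ne j,\ (i,j)\notin\mathcal E. \tag{2.2}$$

The proof in [2] has five ingredients:

1. Shifting mass between non-adjacent nodes shows that the support of a local solution is a clique.
2. The Cauchy–Schwarz inequality and its equality case give the minimizer on each clique face.
3. A further argument excludes cliques that are not maximal.
4. For a maximal clique $S$, the first-order conditions hold at $\mathbf x^S$, strictly so outside $S$.
5. A general theorem, quoted without proof, turns 2 and 4 into strict local optimality. It states that evolutionarily stable strategies of a symmetric matrix are strict local solutions.

The most concise later treatment known to us is that of Miri, Emami and Wang [7]. Their proof of the unweighted case (Theorem 3.1 there) has the same five parts, with second-order sufficiency under strict complementarity as part 5. Their Theorem 5.3 is a weighted counterpart for special matrices with off-diagonal entries 0 and 1. Hungerford and Rinaldi [6] treat general regularizers in the unweighted case. They avoid part 3 by enlarging the support to a maximal clique, but they also rely on the second-order sufficient condition.

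The proof below keeps part 1, which goes back to [8], and borrows the enlargement from [6, Proposition 2.2]. As in [2], maximality is used by choosing a non-neighbour in $S$ for each node outside $S$. What is new is that the bound of part 2 is proved directly on a whole neighbourhood of $\mathbf x^S$ in $\Delta$, by the same calculation that proves it on the face. This single estimate replaces parts 2, 4 and 5.

## 3. Local and global solutions: a direct approach

Throughout this section, $\mathcal G$ is an arbitrary graph with positive weights, and $C\in\mathcal C(\mathbf w,\mathcal G)$.

**PROPOSITION 1** *If $S$ is a maximal clique, then $\mathbf x^S$ is a strict local solution of (1.1), with value $1/[2W(S)]$.*

*Proof.* Write $\mathbf x=\mathbf x^S$ and $W=W(S)$. Then $2Wc_{ii}=1/x_i$ for $i\in S$, so $2Wf(\mathbf x)=\sum_{i\in S}x_i=1$.

For each $r\notin S$ choose a non-neighbour $i=i(r)$ in $S$. Since $c_{ri}>c_{ii}$, the inequality $2Wc_{ri}y_i>1$ holds at $\mathbf y=\mathbf x$, and hence for all $\mathbf y\in\Delta$ near $\mathbf x$. All terms of $f(\mathbf y)$ are non-negative. Keeping only $c_{ii}y_i^2$ for $i\in S$ and $2c_{r,i(r)}y_ry_{i(r)}$ for $r\notin S$, we obtain for these $\mathbf y$

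$$2Wf(\mathbf y)\ \ge\ \sum_{i\in S}\frac{y_i^2}{x_i}+2\sum_{r\notin S}y_r\ =\ 1+\sum_{i\in S}\frac{(y_i-x_i)^2}{x_i}. \tag{3.3}$$

The equality follows by expanding the squares and using $\sum_{i\in S}x_i=\mathbf e'\mathbf y=1$. The last sum vanishes only if $\mathbf y$ agrees with $\mathbf x$ on $S$. This leaves no mass outside $S$, so then $\mathbf y=\mathbf x$. □

**THEOREM 2** (Bomze [2, Theorem 7]) *For every graph $\mathcal G$ with positive weights $\mathbf w$ and every $C\in\mathcal C(\mathbf w,\mathcal G)$:*

*(a) the local solutions of (1.1) are exactly the points $\mathbf x^S$ with $S$ a maximal clique;*

*(b) the global solutions of (1.1) are exactly the points $\mathbf x^S$ with $S$ a maximum weight clique.*

*All these solutions are strict.*

*Proof.* Let $\mathbf y$ be a local solution. Suppose that its support contains distinct non-adjacent nodes $i,j$, and put $\mathbf v=\mathbf e_i-\mathbf e_j$. For all small $\varepsilon>0$, both points $\mathbf y\pm\varepsilon\mathbf v$ lie in $\Delta$, and

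$$f(\mathbf y+\varepsilon\mathbf v)+f(\mathbf y-\varepsilon\mathbf v)=2f(\mathbf y)+2\varepsilon^2(c_{ii}+c_{jj}-2c_{ij})<2f(\mathbf y),$$

a contradiction. Hence $\mathbf y\in\Delta_S$ for some maximal clique $S$. On this face $f(\mathbf z)=\sum_{i\in S}c_{ii}z_i^2$ is strictly convex, so it has at most one local minimizer there. By Proposition 1, therefore, $\mathbf y=\mathbf x^S$. The same proposition gives the converse in (a) and strictness.

Since $\Delta$ is compact, the global solutions are the local solutions of least value $1/[2W(S)]$. As the weights are positive, every maximum weight clique is maximal, and (b) follows. □

Two further facts can be read off from this argument.

First, the last condition in (2.2) was used only through $c_{ij}>\max\{c_{ii},c_{jj}\}$. Theorem 2 therefore holds under this weaker condition on non-adjacent pairs. Taking $\mathbf w=\mathbf e$ and $c_{ij}=1/[2(1-\alpha)]$ on these pairs recovers the unweighted regularizations with parameter $0<\alpha<1$ of [3]. Equality cannot be admitted in general: for two non-adjacent nodes with $c_{11}=c_{12}=c_{22}$, the function $f$ is constant on $\Delta$.

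Second, the neighbourhood is explicit. Estimate (3.3) requires only that $2Wc_{ri}y_i\ge1$ for $r\notin S$ and $i=i(r)$, and (2.2) gives $2Wc_{ri}\ge(1+w_i/w_r)/x_i$. So for every matrix of the Comtet class, (3.3) holds at all $\mathbf y\in\Delta$ with

$$y_i\ \ge\ \frac{w_{\max}}{w_{\max}+w_i}\,x_i^S\qquad\text{for all }i\in S,$$

where $w_{\max}$ is the largest node weight. For equal weights, it is enough that each node of $S$ retains half of its mass.

## 4. From the simplex to the positive orthant

Now let $C$ be any symmetric matrix that is *strictly copositive*, meaning $f>0$ on $\Delta$, and consider

$$h(\mathbf p)=\tfrac12\mathbf p'C\mathbf p-\mathbf e'\mathbf p\to\min!\qquad\text{subject to }\mathbf p\ge\mathbf o. \tag{4.4}$$

In [2], the two directions of the next result are proved separately, one by completing a square and the other through the Karush–Kuhn–Tucker conditions. In suitable coordinates, Bomze's completed square gives both at once.

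**THEOREM 3** (Bomze [2, Theorem 5]) *Let $C$ be symmetric and strictly copositive. Then $\mathbf x\mapsto\mathbf p=\mathbf x/f(\mathbf x)$ is a bijection from the local solutions of (1.1) onto those of (4.4), with inverse $\mathbf p\mapsto\mathbf p/\mathbf e'\mathbf p$. Corresponding solutions satisfy $-2h(\mathbf p)=1/f(\mathbf x)$, and one is global if and only if the other is.*

*Proof.* The map $(s,\mathbf x)\mapsto\mathbf p=s\mathbf x/f(\mathbf x)$ is a homeomorphism from $(0,\infty)\times\Delta$ onto $\mathbb R^n_+\setminus\{\mathbf o\}$, with inverse given by $s=\mathbf p'C\mathbf p/\mathbf e'\mathbf p$ and $\mathbf x=\mathbf p/\mathbf e'\mathbf p$. In these coordinates,

$$-2h(\mathbf p)=\frac{1-(s-1)^2}{f(\mathbf x)}. \tag{4.5}$$

This is positive for small $s>0$, so $\mathbf o$ is not a local solution of (4.4). Varying $s$ alone shows that every local maximizer of (4.5) has $s=1$. Finally, (4.5) is at most $1/f(\mathbf x)$, with equality at $s=1$. Hence $(1,\mathbf x)$ is a local (global) maximizer of (4.5) exactly when $\mathbf x$ is a local (global) minimizer of $f$ on $\Delta$. □
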